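\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}

\title{Bootstrap SGD: A One-Step Proof of the Stability Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
Christmann and Lei bounded the $\ell_1$- and $\ell_2$-argument stability of bootstrap stochastic gradient descent (SGD), for convex and smooth losses on a Hilbert space, in terms of gradient differences along the trajectory. This note gives a short, self-contained proof of their theorem, with the same constants and no additional assumption. The proof examines the effect of a single iteration on one number: the amount by which the distance between two coupled runs exceeds a running allowance. An example shows that the constant $2$ in the theorem is optimal.
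\end{quote}

\section{Introduction}

Bootstrap SGD trains $B$ models by SGD on independent resamples of a dataset. It then averages either their parameters (Type 1) or their predictions (Type 2). Its generalization can be studied through algorithmic stability, which asks how far the output moves when one training example is replaced. The early analysis of bagging in \cite{EEP} counted repeated copies of an example only once. Christmann and Lei \cite[Theorem 3]{CL} obtained stability bounds for bootstrap SGD that account for the repetitions, and derived their generalization bounds from these.

Their theorem assumes only convexity and smoothness. Its right-hand side contains gradients at the random iterates, so the damage done by sampling the replaced example depends on all earlier draws. The proof in \cite{CL} handles this dependence by unrolling the algorithm into a random sum, splitting the sum, and analyzing the products of terms from different iterations. We show that one iteration is enough. The note contributes the following.
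\begin{itemize}
\item We prove \cite[Theorem 3]{CL} at full strength from a one-step inequality, which is checked by averaging two squares. The stability bounds for Lipschitz losses and for Type 2 follow immediately.
\item We show that the constant $2$ in the theorem cannot be lowered, even for Huber regression in one dimension.
\end{itemize}

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:stab} states the results and compares the argument with earlier work. A brief discussion follows in Section~\ref{sec:discussion}, and Section~\ref{sec:proof} contains the proofs. Results of \cite{CL} are numbered as in its arXiv version.

\section{Background}\label{sec:background}

\subsection{Algorithmic Stability}

The parameter space $\W$ is a separable Hilbert space with norm $\|\cdot\|$. The loss of $w\in\W$ at an example $z=(x,y)$ is $f(w;z)\ge0$. For $L>0$, a differentiable function on $\W$ is called $L$-smooth if its gradient is $L$-Lipschitz. Two datasets of size $n$ are neighbors if they differ in one entry.

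\begin{definition}[Argument stability]
For $\kappa\in\{1,2\}$, a randomized algorithm $A$ is $\ell_\kappa$-argument stable with parameter $\epsilon$ if $\E\|A(S)-A(\widetilde S)\|^\kappa\le\epsilon^\kappa$ for all neighbors $S,\widetilde S$. Both outputs use the same random choices, and $\E$ averages over these choices.
\end{definition}

\subsection{Bootstrap SGD}

Write $[n]=\{1,\dots,n\}$ and $S=(z_1,\dots,z_n)$. Fix $B,m,T\in\mathbb N$ and step sizes $\eta_t>0$.

\begin{definition}[Bootstrap SGD \cite{CL}]
For each $b\in[B]$, draw $i_{b,1},\dots,i_{b,m}$ uniformly from $[n]$ and $j_{b,1},\dots,j_{b,T}$ uniformly from $[m]$, all independently. The $b$-th run is
\[
w^{(b)}_1=0,\qquad
w^{(b)}_{t+1}=w^{(b)}_t-\eta_t\nabla f\big(w^{(b)}_t;z_{i_{b,j_{b,t}}}\big).
\]
The output of Type 1 is $A(S)=\frac1B\sum_{b=1}^Bw^{(b)}_{T+1}$. If $h_w$ is the predictor with parameter $w$, the output of Type 2 is $h^{(2)}_S=\frac1B\sum_{b=1}^Bh_{w^{(b)}_{T+1}}$.
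\end{definition}

For fixed data, every expectation $\E$ is therefore a finite average.

\section{Algorithmic Stability of Bootstrap SGD}\label{sec:stab}

\subsection{Stability Analysis for Type 1}

Fix neighbors $S$ and $\widetilde S=(\tilde z_1,\dots,\tilde z_n)$. Since the sampling is uniform, we may suppose that they differ in the $n$-th entry. Let $w_t$ and $\tilde w_t$ be the iterates of the first run on $S$ and on $\widetilde S$, and put
\[
d_t=\|w_t-\tilde w_t\|,\qquad
\delta_t=\|\nabla f(w_t;z_n)-\nabla f(w_t;\tilde z_n)\|,\qquad
a_t=\eta_t\delta_t .
\]
Let $\xi_t$ indicate that step $t$ uses the replaced example, and let $p$ be the share of that example in the bootstrap sample:
\[
\xi_t=\mathbb I[i_{1,j_{1,t}}=n],\qquad
p=\frac1m\sum_{k=1}^m\mathbb I[i_{1,k}=n].
\]
We allow the distance to grow by $pa_t$ in step $t$, and record only its \emph{excess} over the total allowance:
\[
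\rho_t=p\sum_{s<t}a_s,\qquad u_t=\max\{d_t-\rho_t,0\}.
\]
Let $\E_t$ denote the average over the single index $j_{1,t}$, with all other indices fixed.

\begin{lemma}[One iteration]\label{lem:step}
Suppose that $f(\cdot;z)$ is convex and $L$-smooth for every $z$, and that $\eta_t\le2/L$ for all $t$. Then
\[
d_{t+1}\le d_t+a_t\xi_t
\qquad\text{and}\qquad
\E_t[u_{t+1}^2]\le u_t^2+pa_t^2 .
\]
\end{lemma}

The corresponding recursion for $d_t^2$ contains the extra term $2pa_td_t$, which ties each step to all earlier ones. The allowance cancels this term. Both inequalities of Lemma~\ref{lem:step} thus telescope, and the theorem follows.

\begin{theorem}[Stability bounds of Christmann and Lei]\label{thm:main}
Under the assumptions of Lemma~\ref{lem:step}, let $\mu=\sum_{t=1}^T\eta_t\E[\delta_t\xi_t]$. Then
\begin{align}
\E\|A(S)-A(\widetilde S)\|&\le\mu,\label{eq:l1}\\
\E\|A(S)-A(\widetilde S)\|^2&\le
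\frac2B\,\E\Big[p\sum_{t=1}^Ta_t^2+\Big(p\sum_{t=1}^Ta_t\Big)^2\Big]
+\Big(1-\frac1B\Big)\mu^2.\label{eq:l2}
\end{align}
\end{theorem}

\begin{remark}[Agreement with the original statement]
The count $mp$ is binomial, so $\pi_r:=\Pr\{mp=r\}=\binom mr(n-1)^{m-r}/n^m$. By the law of total expectation, the first term on the right of \eqref{eq:l2} equals
\[
\frac{2}{mB}\sum_{r=1}^m r\pi_r\,\E\Big[\sum_{t=1}^T\eta_t^2\delta_t^2\,\Big|\,mp=r\Big]
+\frac{2}{m^2B}\sum_{r=0}^m r^2\pi_r\,\E\Big[\Big(\sum_{t=1}^T\eta_t\delta_t\Big)^2\,\Big|\,mp=r\Big].
\]
Hence \eqref{eq:l1} and \eqref{eq:l2} are exactly the two bounds of \cite[Theorem 3]{CL}, where they are stated for $\eta_t\le1/L$.
\end{remark}

\begin{remark}[Earlier proofs]
The proof in \cite{CL} first bounds $d_{T+1}$ by $\sum_ta_t\xi_t$ and conditions on each value of $mp$. It then applies the expectation-variance decomposition of Lei, Sun and Liu \cite{LSL}, expands the centered part into a double sum over iterations, removes the off-diagonal terms by a second conditioning, and estimates the diagonal. The second inequality of Lemma~\ref{lem:step} replaces this chain.

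One could also bound the second moment of $\sum_ta_t\xi_t$ by a decoupling inequality \cite{Hit,DYAD}. This only relocates the work, as the proof of \cite[Theorem 3.1]{DYAD} again splits the sum and uses the orthogonality of martingale differences.

The closest later work is by Yang, Lei and Christmann \cite{YLC}. They isolate the averaging over the $B$ runs for general base learners and obtain risk bounds. Their stability bounds for SGD assume a Lipschitz data term and are expressed through its Lipschitz constant, so they do not contain Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}[Origin of the ingredients]
The first inequality of Lemma~\ref{lem:step} is the recursion of Hardt, Recht and Singer \cite{HRS}, in the form used in \cite{CL}. From \cite{LSL,CL} we keep the idea of comparing $\xi_t$ with its conditional mean, and we average over runs as in \cite{CL,YLC}. Squaring a recursion for a positive part is Kingman's device for waiting times in queues \cite{King}. What we add is the choice of $u_t^2$ as a potential for the coupled runs.
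\end{remark}

For Lipschitz losses, only the mean and the variance of $p$ are needed.

\begin{corollary}\label{cor:lip}
Suppose in addition that every $f(\cdot;z)$ is $G$-Lipschitz. Then $A$ is $\ell_1$-argument stable with parameter $\epsilon_1=\frac{2G}n\sum_{t=1}^T\eta_t$, and $\ell_2$-argument stable with parameter $\epsilon_2$, where
\[
\epsilon_2^2=\frac{8G^2}{Bn}\sum_{t=1}^T\eta_t^2
+\bigg(\frac{8G^2}{Bn}\Big(\frac1n+\frac1m\Big)+\frac{4G^2(B-1)}{Bn^2}\bigg)
\Big(\sum_{t=1}^T\eta_t\Big)^2 .
\]
\end{corollary}

\begin{remark}[Generalization]
This recovers \cite[Corollary 4]{CL}, with slightly smaller constants in $\epsilon_2$. (The $\ell_1$ bound is printed there with $G^2$, but its proof gives $G$.) Suppose now that the examples are i.i.d., and let $F$ and $F_S$ be the population and empirical risks. For nonnegative, $G$-Lipschitz and $L$-smooth losses, Lei and Ying \cite{LY} showed that argument stability with parameters $\epsilon_1,\epsilon_2$ implies
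\[
\E_{S,A}\big[F(A(S))-F_S(A(S))\big]\le
\min\Big\{G\epsilon_1,\ \frac{L\epsilon_2^2}2+\epsilon_2\big(2L\,\E_{S,A}[F_S(A(S))]\big)^{1/2}\Big\}.
\]
Inserting Corollary~\ref{cor:lip} gives the generalization bounds of \cite[Theorem 5]{CL}.
\end{remark}

Here, as in \cite{CL}, the constant $2$ comes from $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$. No finer argument can reduce it.

\begin{proposition}[Optimality of the constant]\label{prop:sharp}
Fix $B\in\mathbb N$ and $0\le c<2$. If $2/B$ is replaced by $c/B$, then \eqref{eq:l2} fails for some one-dimensional Huber regression problem with $\eta_t\le1/L$.
\end{proposition}

\subsection{Stability Analysis for Type 2}

The same proof covers the averaging of predictions, and so yields \cite[Theorem 6]{CL}.

\begin{theorem}[Stability bounds for Type 2]\label{thm:type2}
Under the assumptions of Lemma~\ref{lem:step}, suppose that $|h_w(x)-h_{w'}(x)|\le G_h\|w-w'\|$ for all $x,w,w'$, where $G_h>0$. Then \eqref{eq:l1} and \eqref{eq:l2} hold with
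$G_h^{-1}\sup_x|h^{(2)}_S(x)-h^{(2)}_{\widetilde S}(x)|$
in place of $\|A(S)-A(\widetilde S)\|$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

The original proof is also elementary, and both arguments ultimately rest on the mean and variance of a Bernoulli variable. The simplification is that these are now used at a single iteration, where everything except $\xi_t$ is a constant. Two different iterations are never compared, so the dependence of $a_t$ on the past needs no treatment.

Convexity and smoothness serve only to make a gradient step nonexpansive. The proof therefore applies unchanged when each step is followed by a projection onto a closed convex set. The median aggregation (Type 3) of \cite{CL} is not considered here.

\section{Proofs}\label{sec:proof}

\subsection{Proofs for Type 1}

We need the classical nonexpansiveness of a gradient step, which \cite{CL} quotes from \cite{HRS}. For completeness we include the textbook argument \cite[Theorem 2.1.5]{Nes}.

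\begin{lemma}\label{lem:nonexp}
If $g:\W\to\R$ is convex and $L$-smooth and $0<\eta\le2/L$, then $v\mapsto v-\eta\nabla g(v)$ is $1$-Lipschitz.
\end{lemma}

\begin{proof}
Put $q=\nabla g(v)-\nabla g(v')$. Convexity at $v$ and smoothness at $v'$ give
\[
g(v)+\langle\nabla g(v),v'+q/L-v\rangle\le g(v'+q/L)
\le g(v')+\langle\nabla g(v'),q/L\rangle+\frac{\|q\|^2}{2L}.
\]
Thus $\|q\|^2/(2L)\le g(v')-g(v)+\langle\nabla g(v),v-v'\rangle$. Exchange $v$ and $v'$ and add, to get $\|q\|^2/L\le\langle q,v-v'\rangle$. Hence
$\|v-v'-\eta q\|^2\le\|v-v'\|^2-\eta(2/L-\eta)\|q\|^2\le\|v-v'\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $N(v)=v-\eta_t\nabla f(v;\tilde z_{i_{1,j_{1,t}}})$. Then $\tilde w_{t+1}=N(\tilde w_t)$ and $\|w_{t+1}-N(w_t)\|=a_t\xi_t$. Since $N$ is $1$-Lipschitz, $d_{t+1}\le d_t+a_t\xi_t$.

Subtracting $\rho_{t+1}=\rho_t+pa_t$ gives $d_{t+1}-\rho_{t+1}\le u_t+(\xi_t-p)a_t$, and so $u_{t+1}\le|u_t+(\xi_t-p)a_t|$. The numbers $p,a_t,u_t$ do not depend on $j_{1,t}$, and $\xi_t=1$ for a fraction $p$ of its values. Therefore
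\[
\E_t[u_{t+1}^2]\le p\big(u_t+(1-p)a_t\big)^2+(1-p)(u_t-pa_t)^2
=u_t^2+p(1-p)a_t^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take expectations in Lemma~\ref{lem:step} and sum over $t$. As $d_1=u_1=0$,
\[
\E[d_{T+1}]\le\mu,\qquad \E[u_{T+1}^2]\le\E\Big[p\sum_{t=1}^Ta_t^2\Big].
\]
By the triangle inequality, $\|A(S)-A(\widetilde S)\|\le D:=\frac1B\sum_{b=1}^B\|w^{(b)}_{T+1}-\tilde w^{(b)}_{T+1}\|$. Since $D$ is the mean of $B$ independent copies of $d_{T+1}$,
\begin{equation}\label{eq:D}
\E[D]=\E[d_{T+1}],\qquad
\E[D^2]=\frac1B\E[d_{T+1}^2]+\Big(1-\frac1B\Big)\big(\E[d_{T+1}]\big)^2 .
\end{equation}
Both bounds follow, because $d_{T+1}^2\le(u_{T+1}+\rho_{T+1})^2\le2u_{T+1}^2+2\rho_{T+1}^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
In Theorem~\ref{thm:main}, use $\delta_t\le2G$, $\E[\xi_t]=\E[p]=1/n$ and $\E[p^2]=1/n^2+\operatorname{Var}(p)\le1/n^2+1/(mn)$.
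\end{proof}

\subsection{Proof for Type 2}

\begin{proof}[Proof of Theorem~\ref{thm:type2}]
We have $\sup_x|h^{(2)}_S(x)-h^{(2)}_{\widetilde S}(x)|\le G_hD$. The proof of Theorem~\ref{thm:main} bounds $\E[D]$ and $\E[D^2]$ by the right-hand sides of \eqref{eq:l1} and \eqref{eq:l2}.
\end{proof}

\subsection{Proof of Optimality}

This subsection is not needed for the bounds above. In the example, the later steps together reproduce the effect of the first one. The same mechanism shows that the constant $2$ in the decoupling inequality is sharp \cite[Remark 3.5]{DYAD}; our task is to realize it by SGD.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\W=\R$ and $f(w;(x,y))=H(wx-y)$ with $|x|\le1$, where $H(s)=s^2/2$ for $|s|\le1$ and $H(s)=|s|-1/2$ otherwise. This loss is convex and $1$-smooth. For $m\ge2$ set
\[
\varepsilon=\frac1{m(m+1)},\qquad T=m^3+1,\qquad \eta_1=1,\qquad
\eta_t=\frac{\varepsilon}{m^2}\quad(t\ge2),
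\]
so that $\sum_{t=2}^T\eta_t=m\varepsilon\le1$. Take $z_i=(0,0)$ for $i<n$, $z_n=(1,1-\varepsilon)$ and $\tilde z_n=(1,3)$. By induction, $w_t\in[0,1-\varepsilon]$, $0\le\tilde w_t\le\sum_{s<t}\eta_s\le2$, and
\[
w_{t+1}=w_t+\eta_t\xi_t(1-\varepsilon-w_t),\qquad
\tilde w_{t+1}=\tilde w_t+\eta_t\xi_t .
\]
Consequently $\delta_t=w_t+\varepsilon\le1$, $a_1=\varepsilon$, and
\[
\tilde w_{T+1}-w_{T+1}=\sum_{t=1}^Ta_t\xi_t\ge0,\qquad
\sum_{t=1}^Ta_t^2\le\varepsilon^2\Big(1+\frac1m\Big).
\]
In particular, $|A(S)-A(\widetilde S)|=D$.

Condition on $p=1/m$, and denote the conditional expectation by $\E'$. With probability $1/m$ we have $\xi_1=1$. In that case $\delta_t=1$ for all $t\ge2$, so $\rho_{T+1}=\varepsilon(1+1/m)$ and $d_{T+1}$ has conditional mean $2\varepsilon$. If $\xi_1=0$, then $\delta_t\le m\varepsilon+\varepsilon=1/m$ for all $t$, so $\rho_{T+1}\le2\varepsilon/m$. Jensen's inequality gives $\E'[d_{T+1}^2]\ge4\varepsilon^2/m$, while $Q:=p\sum_ta_t^2+\rho_{T+1}^2$ satisfies
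\[
\E'[Q]\le\frac{\varepsilon^2}m\bigg(\Big(1+\frac1m\Big)+\Big(1+\frac1m\Big)^2+\frac4m\bigg)
\le\frac{\varepsilon^2}m\Big(2+\frac8m\Big).
\]

Suppose that \eqref{eq:l2} holds with $c/B$ for all $m$ and $n$. By \eqref{eq:D} and $\mu\le2/n$,
\[
\E[d_{T+1}^2]\le B\,\E[D^2]\le c\,\E[Q]+4B/n^2 .
\]
Multiply by $n$ and let $n\to\infty$ with $m$ fixed. Given $p$, the laws of $d_{T+1}$ and $Q$ do not depend on $n$, and both variables vanish when $p=0$. Moreover, $n\Pr\{p=1/m\}\to m$ and $n\Pr\{p>1/m\}\to0$. We obtain $\E'[d_{T+1}^2]\le c\,\E'[Q]$, hence $4\le c(2+8/m)$. For large $m$ this contradicts $c<2$.
\end{proof}

\small
\begin{thebibliography}{10}

\bibitem{CL}
A.~Christmann and Y.~Lei.
Bootstrap SGD: Algorithmic stability and robustness.
\emph{Analysis and Applications}, 23(5):675--703, 2025. arXiv:2409.01074.

\bibitem{DYAD}
V.~H. de~la Pe\~na, H.~Yao, D.~Alemayehu, and V.~K. de~la Pe\~na.
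Sharp decoupling inequalities for the variances and second moments of sums of dependent random variables.
arXiv:2512.19063, 2025.

\bibitem{EEP}
A.~Elisseeff, T.~Evgeniou, and M.~Pontil.
Stability of randomized learning algorithms.
\emph{Journal of Machine Learning Research}, 6:55--79, 2005.

\bibitem{HRS}
M.~Hardt, B.~Recht, and Y.~Singer.
Train faster, generalize better: Stability of stochastic gradient descent.
In \emph{International Conference on Machine Learning}, 2016. arXiv:1509.01240.

\bibitem{Hit}
P.~Hitczenko.
Sharp inequality for randomly stopped sums of independent non-negative random variables.
\emph{Stochastic Processes and their Applications}, 51(1):63--73, 1994.

\bibitem{King}
J.~F.~C. Kingman.
Some inequalities for the queue GI/G/1.
\emph{Biometrika}, 49:315--324, 1962.

\bibitem{LSL}
Y.~Lei, T.~Sun, and M.~Liu.
Minibatch and local SGD: Algorithmic stability and linear speedup in generalization.
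arXiv:2310.01139, 2023.

\bibitem{LY}
Y.~Lei and Y.~Ying.
Fine-grained analysis of stability and generalization for stochastic gradient descent.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem{Nes}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem{YLC}
A.~Yang, Y.~Lei, and A.~Christmann.
Bootstrap methods: Algorithmic stability and risk bounds.
arXiv:2612.09341, 2026.

\end{thebibliography}
\end{document}
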